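\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Dn}{\mathcal{I}}
\newcommand{\Dia}{\Diamond}

\title{The Logic of Translation-Invariant Erosion and Dilation:\\
Completeness for Duality, Undecidability for Adjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Erosion and dilation can be read as modal operators, and the usual calculi for this reading treat the structuring element as an arbitrary binary relation. In classical mathematical morphology it is a set $B$ of vectors, translated to every point. This paper determines the logic of the translation-invariant semantics, for one structuring element containing the origin. A law is a formula that holds for all sets and all such $B$. For erosion and its dual, the laws are the same in every $\Z^n$ and $\R^n$, they do not change if $B$ is required to be finite, and they form the modal logic of the reflexive covering relations of finite distributive lattices. They have a sound, complete and terminating tableau calculus and are coNEXPTIME-complete, but they cannot be axiomatized as a normal modal logic with finitely many variables. For symmetric $B$, finite or not, the laws are exactly the system KTB. If symmetry is not required and the adjoint dilation is added to the language, the laws become undecidable, and those of finite structuring elements are not recursively enumerable. Finally, with the universal modality used in spatial reasoning, the laws of finite structuring elements in $\Z^n$, $n\geq 2$, are $\Pi^0_2$-complete, with or without symmetry.
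\end{abstract}

\noindent
{\small {\bf Keywords:} Mathematical morphology, modal logic, structuring element, duality, adjunction, completeness, decidability, spatial reasoning.}

\section{Introduction}

The two basic operations of mathematical morphology~\cite{Ser82} probe a subset of $\Z^n$ or $\R^n$ with the translates of a set $B$, the structuring element. Erosion asks whether a translate is included in the subset, and dilation whether a reflected translate meets it. Bloch~\cite{Blo02} used these operations to interpret the modalities $\Box$ and $\Dia$, so that their algebraic properties become sound axioms. Aiguier and Bloch~\cite{AB17} extended this idea to stratified institutions. They proposed an entailment system whose modal instances they identify with T and some of its extensions, applied the operators to spatial relations, and left questions of complexity for future work. A categorical version is developed in~\cite{ABP20}.

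In the completeness theory of~\cite{AB17}, a structuring element is any reflexive relation between states. This forgets that the same set $B$ is used at every point, and that translations commute. Some laws are lost in this way. For instance, $\Dia\Box p\Rightarrow\Box\Dia p$ holds for every set $B$ of vectors, and it is not a theorem of T. The question behind the morphological reading of modal logic therefore remains: {\em which formulas hold for every translation-invariant structuring element, and can they be derived or decided?} The structuring elements of digital image processing are finite, so the same question must be asked for finite $B$.

We answer both questions for one structuring element containing the origin. The answers depend on a distinction emphasized in~\cite{AB17}: an erosion has a {\em dual} dilation and an {\em adjoint} dilation, and they agree when $B$ is symmetric.
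\begin{enumerate}
\item {\bf Duality.} The laws of erosion and its dual are those of the reflexive covering relations of finite distributive lattices, and every formula that is not a law fails for a finite $B\subseteq\Z$. A simple tableau calculus is sound and complete (Theorem~\ref{thm:main}). The set of laws is coNEXPTIME-complete (Theorem~\ref{thm:complexity}), and no finite set of axioms added to T yields it (Theorem~\ref{thm:nfa}).
\item {\bf Symmetry.} For symmetric structuring elements, translation invariance adds no law. The system KTB is complete, even for finite $B\subseteq\Z$ (Theorem~\ref{thm:sym}).
\item {\bf Adjunction.} With the adjoint dilation and without symmetry, the laws of all structuring elements are $\Sigma^0_1$-complete, and those of finite ones are $\Pi^0_1$-complete (Theorem~\ref{thm:adj}).
\item {\bf Spatial reasoning.} With the universal modality, the laws of finite structuring elements in $\Z^n$, $n\geq2$, are $\Pi^0_2$-complete, even under symmetry (Theorem~\ref{thm:univ}).
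\end{enumerate}
Thus the laws of finite structuring elements have a sound and complete effective calculus in the first two cases, and none in the last two. The main step for the first result is combinatorial. We show that every finite distributive lattice is the image of a finite Boolean cube, by a map that sends the one-step successors of each point onto those of its image (Theorem~\ref{thm:cover}).

Earlier logics of translation-invariant operators address different questions. Some fix the structuring element, as the nearness logics of Euclidean spaces fix the open unit ball~\cite{AGH25}. Others take Minkowski addition as a binary connective~\cite{AvB02,AO07}, and Boolean logics with an associative binary modality are typically undecidable~\cite{KNSS95}. Commutation between {\em different} unary modalities is studied in products of modal logics, where NEXPTIME lower bounds appear with two factors~\cite{Mar99} and undecidability with three~\cite{HHK02}. Here there is a single relation, and the commuting translations that compose it cannot be named in the language. To our knowledge, its logic has not been determined before.

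Section~\ref{sec:prelim} fixes the languages and reduces the formulas without universal modality to the group $\Z$. Sections~\ref{sec:dual}, \ref{sec:sym} and~\ref{sec:adj} treat duality, symmetry and adjunction. Section~\ref{sec:spatial} is devoted to the language of spatial reasoning.

\section{Translation-invariant modalities}
\label{sec:prelim}

We assume the basic notions of modal logic, as presented in~\cite{BRV01,CZ97}. We write $[n]=\{1,\dots,n\}$, and $\mathbf e_1,\mathbf e_2,\dots$ for the standard basis vectors.

\subsection{Syntax and semantics}

The language $\Lang$ is built from propositional variables with the Boolean connectives and the operator $\Box$. We put $\Dia=\neg\Box\neg$. The languages $\Lang_D$ and $\Lang_U$ have one more unary operator, respectively $D$ and $U$. The {\em depth} of a formula is the largest number of nested modal operators in it.

\begin{definition}[Translation frame]
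A {\bf translation frame} $(G,B)$ consists of an abelian group $G$ and a {\bf structuring element} $B\subseteq G$, with the relation $x\to y$ iff $y-x\in B$. Unless otherwise stated, $0\in B$. The structuring element is {\bf symmetric} if $B=-B$. Variables denote arbitrary subsets of $G$, and:
\begin{itemize}
\item $x\models\Box\varphi$ iff $x+b\models\varphi$ for every $b\in B$;
\item $x\models D\varphi$ iff $x-b\models\varphi$ for some $b\in B$;
\item $x\models U\varphi$ iff $y\models\varphi$ for every $y\in G$.
\end{itemize}
A formula is {\bf valid} in a frame if it is true at every point under every valuation. A {\bf law} is a formula valid in all translation frames. The laws of finite, or of symmetric, structuring elements are defined by restricting $B$ accordingly.
\end{definition}

In the notation of~\cite{AB17}, $\Box$ is the erosion $E_B$, $\Dia$ is its dual $D_{\check B}$, and $D$ is its adjoint $D_B$. For symmetric $B$, the operators $D$ and $\Dia$ coincide.

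\subsection{Transfer between frames}

A map $f$ between Kripke frames is a {\em bounded morphism} if, for every $y$, it maps the set of successors of $y$ onto the set of successors of $f(y)$. Pulling a valuation back along $f$ preserves the truth of formulas of $\Lang$. Validity of these formulas is preserved by surjective bounded morphisms and by generated subframes.

We also need a local version. A {\em $d$-morphism at $x$} is a map defined on the points reachable from $x$ in at most $d$ steps, which satisfies the above condition at all points reachable in fewer than $d$ steps. By the same induction, a formula of $\Lang$ of depth at most $d$ that is satisfiable at $f(x)$ is then satisfiable at $x$.

\begin{lemma}
\label{lem:transfer}
Let $\varphi\in\Lang_D$ be satisfiable in $(G,B)$, where $B$ need not contain $0$. Then $\varphi$ is satisfiable in a frame $(\Z,B')$ such that $B'$ is finite if $B$ is finite, is symmetric if $B$ is symmetric, is non-empty if $B$ is non-empty, and contains $0$ if $B$ does.
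\end{lemma}

\begin{proof}
By translation and the L\"owenheim--Skolem theorem, we may assume that $\varphi$ is true at $0$ and that $G$ is countable. Enumerate $B$ as $b_1,b_2,\dots$, and let $H$ be the free abelian group on corresponding generators $\mathbf e_1,\mathbf e_2,\dots$. Let $C$ consist of these generators, together with their opposites if $B$ is symmetric, and with $0$ if $0\in B$. The homomorphism $\mathbf e_i\mapsto b_i$ maps $C$ onto $B$. Hence $\varphi$ is true at $0$ in $(H,C)$ under the pulled-back valuation.

Let $d\geq1$ bound the depth of $\varphi$. The homomorphism $\pi:H\to\Z$ given by $\pi(\mathbf e_i)=(2d+1)^i$ is injective on the vectors whose coordinates all lie in $[-d,d]$. Transport the valuation of these vectors along $\pi$, and put $B'=\pi(C)$. By induction on formulas, if $z$ is a sum of $k\leq d$ elements of $C\cup-C$, then $z$ and $\pi(z)$ satisfy the same formulas of depth at most $d-k$. So $\varphi$ is true at $0$ in $(\Z,B')$.
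\end{proof}

If $B$ lies in a subgroup of $G$, the truth of formulas of $\Lang_D$ on this subgroup depends only on the valuation there. Consequently, for each class of structuring elements that we consider, the laws in $\Lang_D$ are unchanged if $G$ is fixed to be any one of the groups $\Z^n$ or $\R^n$, $n\geq1$.

\section{The laws of erosion and its dual}
\label{sec:dual}

In this section all formulas belong to $\Lang$.

\subsection{Lattices of down-sets}

\begin{definition}[Down-set frame]
Let $P$ be a finite poset, whose elements we call {\bf events}. The frame $\Dn(P)$ has as points the down-sets of $P$, with
$$I\to J\quad\Longleftrightarrow\quad I\subseteq J\mbox{ and }|J\setminus I|\leq1.$$
When $P$ is an antichain, $\Dn(P)$ is called the {\bf cube} on $P$.
\end{definition}

By Birkhoff's representation theorem, these frames are the finite distributive lattices with their reflexive covering relations. They are also the configuration graphs, with loops added, of finite event structures without conflict~\cite{NPW81}.

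Cubes are easy to obtain from translation frames. Indeed, the subframe of $(\Z^N,\{0,\mathbf e_1,\dots,\mathbf e_N\})$ generated by $0$ is $\N^N$, and
\begin{equation}
\label{eq:support}
x\longmapsto\{i\mid x_i>0\}
\end{equation}
is a bounded morphism from this subframe onto the cube on $[N]$. General posets are harder, because an event is available only after its predecessors, whereas a vector of $B$ can be used everywhere. Sending a subset of $P$ to the largest down-set it contains does not work, since adding one event may then add many events to the image.

\begin{theorem}[Covering theorem]
\label{thm:cover}
For every finite poset $P$, there are a finite set $A$ and a bounded morphism $f$ from the cube on $A$ onto $\Dn(P)$ such that $f(\emptyset)=\emptyset$.
\end{theorem}

The proof lets tokens travel through the events. An event absorbs the first token that reaches it, and each further token makes it emit at most one new token. As in abelian networks~\cite{BL16}, the outcome must not depend on the order of arrival. Nevertheless, a new token must be able to prescribe what is emitted. We obtain both properties from the first-difference map, which is familiar from the stepping-up lemma of Erd\H{o}s and Hajnal (see~\cite{GRS90}).

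For distinct binary words $w,w'$ over the same finite linearly ordered set of positions, let $\delta(w,w')$ be the first position where they differ. For a set $W$ of such words, put $\delta(W)=\{\delta(w,w')\mid w,w'\in W,\ w\neq w'\}$.

\begin{lemma}
\label{lem:delta}
For every word $w$, the set $\delta(W\cup\{w\})\setminus\delta(W)$ has at most one element.
\end{lemma}

\begin{proof}
We may assume that $W\neq\emptyset$ and $w\notin W$. Choose $w_0\in W$ with $\delta(w,w_0)$ as late as possible. If $w'\in W$ and $\delta(w,w')$ is earlier, then $\delta(w,w')=\delta(w_0,w')\in\delta(W)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Number the events $1,\dots,n$ along a linear extension of $P$. In this proof, $<$ and $\max$ refer to this numbering. A {\em child} of a down-set $J$ is a down-set $J\cup\{e\}$ such that $e$ is greater than all elements of $J$. Every non-empty down-set $J$ is a child of exactly one down-set, namely $J\setminus\{\max J\}$.

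\medskip\noindent
{\em Tokens.} By downward induction on $|J|$, define the finite sets
$$O_J=\bigcup_{J'\text{ child of }J}A_{J'},\qquad A_J=\{J\}\times\{0,1\}^{O_J}\quad(J\neq\emptyset).$$
Each $A_J$ is non-empty, even when $O_J$ is empty, and the sets $O_J$ are pairwise disjoint. An element of $A_J$ is a {\em token}, with {\em class} $J$ and {\em address} $\max J$. We put $A=O_\emptyset$.

For an event $e$, the {\em positions at $e$} are the elements of the blocks $O_J$ with $\max J=e$. So a position at $e$ is itself a token, whose address is greater than $e$. Order the positions at $e$ linearly, block after block, so that blocks with larger $|J|$ come first. The {\em word} of a token $(J,a)$ with address $e$ is the binary word over the positions at $e$ that equals $a$ on $O_J$ and $0$ elsewhere.

For $S\subseteq A$, let $\overline S$ be the least set of tokens that contains $S$ and is closed under the following rule: if two tokens in $\overline S$ have the same address and distinct words $w,w'$, then $\delta(w,w')\in\overline S$. Let $f(S)$ be the set of addresses of the tokens in $\overline S$. Both $\overline S$ and $f(S)$ increase with $S$, and $f(\emptyset)=\emptyset$.

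\medskip\noindent
{\em Step 1: if $\overline S$ contains a token $t$ of class $J$, then $J\subseteq f(S)$.} We use induction on $|J|$. By definition $\max J\in f(S)$. Suppose that $J'=J\setminus\{\max J\}$ is non-empty. Then $t\in O_{J'}$, so $t\notin S$, and $t$ is the first difference of the words of two tokens in $\overline S$. One of these words has a $1$ at position $t$, so its token has class $J'$. By induction, $J'\subseteq f(S)$.

It follows that $f(S)$ is a union of down-sets, and hence a point of $\Dn(P)$.

\medskip\noindent
{\em Step 2: $f(S)\to f(S\cup\{t\})$ for every $t\in A$.} The set $\overline S$ can be computed by treating $e=1,\dots,n$ in turn. At stage $e$ we add $\delta(W_e)$, where $W_e$ is the set of words of the tokens with address $e$ obtained so far. Later stages add no token with address $e$.

Compare the computations for $S$ and $S\cup\{t\}$. Call a token {\em extra} if it is present only in the second one and its address has not yet been treated. Initially there is at most one extra token. At a stage to which no extra token is addressed, both computations add the same tokens. Suppose now that the unique extra token has address $e$, and consider stage $e$. If $e\in f(S)$, then Lemma~\ref{lem:delta} shows that at most one extra token is left after this stage. If $e\notin f(S)$, then the extra token is the only token with address $e$. Nothing is added, and no extra token is left. The latter case occurs at most once, and it is the only way in which a new address appears.

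\medskip\noindent
{\em Step 3: every successor of $I=f(S)$ is the image of a successor of $S$.} For $I$ itself we use $S$. Let $I\cup\{e\}$ be a down-set with $e\notin I$. Let $e_1<\dots<e_k$ be the elements of $I$ smaller than $e$, put $e_{k+1}=e$, and let $J_i=\{e_1,\dots,e_i\}$. Each $J_i$ is the intersection of $I\cup\{e\}$ with an initial segment of the numbering. So it is a down-set, and $J_{i+1}$ is a child of $J_i$.

We choose tokens $t_i\in A_{J_i}$ by downward induction, starting with an arbitrary $t_{k+1}$. Let $i\leq k$. The token $t_{i+1}$ is a position at $e_i$, in the block $O_{J_i}$. Since $e_i\in I$, some token in $\overline S$ has address $e_i$. Let $w$ be its word. By Step~1, its class is included in $I$, and therefore in $J_i$. By the ordering of the blocks, $w$ vanishes on all blocks that precede $O_{J_i}$. Let $t_i$ be the token of class $J_i$ whose word agrees with $w$ on $O_{J_i}$, except at the position $t_{i+1}$. The first difference between $w$ and the word of $t_i$ is then $t_{i+1}$.

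Now $t_1\in A$, and $\overline{S\cup\{t_1\}}$ contains successively $t_1,t_2,\dots,t_{k+1}$. Hence $e\in f(S\cup\{t_1\})$, and Step~2 gives $f(S\cup\{t_1\})=I\cup\{e\}$.

\medskip
Steps 2 and 3 show that $f$ is a bounded morphism. It is onto because every down-set is reachable from $\emptyset$.
\end{proof}

\subsection{A sound and complete calculus}

We modify the prefixed tableaux of Fitting~\cite{Fit72} by using down-sets instead of sequences as prefixes. Formulas are taken in negation normal form, that is, built from literals with $\wedge,\vee,\Box,\Dia$.

\begin{definition}[Tableau]
A {\bf branch} consists of a finite poset $P$ and a set of entries $I:\psi$, where $I\in\Dn(P)$. A {\bf tableau} for $\chi$ starts from the empty poset and the entry $\emptyset:\chi$, and grows by the following rules.
\begin{itemize}
\item[$(\wedge)$] From $I:\psi_1\wedge\psi_2$, add $I:\psi_1$ and $I:\psi_2$.
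\item[$(\vee)$] From $I:\psi_1\vee\psi_2$, if neither $I:\psi_1$ nor $I:\psi_2$ is present, split the branch in two and add one of them to each copy.
\item[$(\Box)$] From $I:\Box\psi$, add $J:\psi$ for any $J$ such that $I\to J$ in the current frame $\Dn(P)$.
\item[$(\Dia)$] From $I:\Dia\psi$, add to $P$ a new maximal event $e$ whose strict predecessors are the elements of $I$, and add $I\cup\{e\}:\psi$. This rule is used at most once for each entry on a branch.
\end{itemize}
A rule is applied only if it adds a new entry. A branch is {\bf closed} if it contains two entries $I:p$ and $I:\neg p$. A formula $\varphi$ is {\bf derivable} if the negation normal form of $\neg\varphi$ has a tableau all of whose branches are closed.
\end{definition}

\begin{example}
To derive $\Dia\Box p\Rightarrow\Box\Dia p$, start from $\emptyset:\Dia\Box p\wedge\Dia\Box\neg p$. The rules $(\wedge)$ and $(\Dia)$ give two incomparable events $e,e'$ and the entries $\{e\}:\Box p$ and $\{e'\}:\Box\neg p$. The rule $(\Box)$ then gives both $\{e,e'\}:p$ and $\{e,e'\}:\neg p$.
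\end{example}

\begin{proposition}[Termination]
\label{prop:termination}
If $\chi$ has length $\ell$, every branch of a tableau for $\chi$ has $2^{O(\ell^2)}$ events and entries.
\end{proposition}

\begin{proof}
Let $d\leq\ell$ be the depth of $\chi$. In every entry $I:\psi$, the formula $\psi$ is a subformula of $\chi$ of depth at most $d-|I|$. At most $\ell$ events have any given set of strict predecessors. If $I\cup\{e\}$ is a down-set, the strict predecessors of $e$ form a subset of $I$. Hence a down-set of size less than $d$ has at most $1+\ell2^d$ successors, and there are at most $(1+\ell2^d)^d$ down-sets of size at most $d$. These include all prefixes and the principal down-sets of all events.
\end{proof}

\begin{theorem}[Completeness]
\label{thm:main}
For every $\varphi\in\Lang$, the following are equivalent:
\begin{enumerate}
\item $\varphi$ is a law;
\item $\varphi$ is valid in $(\Z,B)$ for every finite $B$ containing $0$;
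\item $\varphi$ is valid in every finite cube;
\item $\varphi$ is valid in $\Dn(P)$ for every finite poset $P$;
\item $\varphi$ is derivable.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$ is immediate.

$(2)\Rightarrow(3)$. If $\varphi$ fails in the cube on $[N]$, then it fails in $(\Z^N,\{0,\mathbf e_1,\dots,\mathbf e_N\})$ by~(\ref{eq:support}). By Lemma~\ref{lem:transfer}, it fails for a finite structuring element in $\Z$.

$(3)\Rightarrow(4)$ follows from Theorem~\ref{thm:cover}.

$(4)\Rightarrow(5)$. Suppose that $\varphi$ is not derivable, and apply the rules as long as possible. By Proposition~\ref{prop:termination}, we reach a branch that is not closed and to which no rule applies. Let $P$ be its poset, and make $p$ true at $I\in\Dn(P)$ exactly when $I:p$ is an entry. By induction on $\psi$, every entry $I:\psi$ satisfies $I\models\psi$. Negative literals use the fact that the branch is not closed, and each connective uses its rule. Thus $\emptyset\models\neg\varphi$.

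$(5)\Rightarrow(1)$. Suppose that $x\models\neg\varphi$ in a model on $(G,B)$. In any tableau for $\neg\varphi$, we follow a branch and assign vectors $b_e\in B$ to its events so that
$$x+\sum_{e\in I}b_e\models\psi\qquad\mbox{for every entry }I:\psi.$$
This holds initially and is preserved by $(\wedge)$. At $(\vee)$ we choose a true disjunct. The rule $(\Box)$ preserves it because the points assigned to $J$ and $I$ differ by $0$ or by some $b_e$. At $(\Dia)$ we take for $b_e$ a vector that witnesses $\Dia\psi$ at the point assigned to $I$. The resulting branch is not closed, so $\varphi$ is not derivable.
\end{proof}

\subsection{Complexity}

The lower bound uses dependency quantified Boolean formulas. An instance consists of variables $z_1,\dots,z_n$, variables $y_1,\dots,y_m$, sets $Z_k\subseteq\{z_1,\dots,z_n\}$ for $k\in[m]$, and a Boolean formula $\theta$ in all these variables. It is {\em true} if there are functions $g_k:\{0,1\}^{Z_k}\to\{0,1\}$ such that, for every assignment $a$ of the $z_i$, the formula $\theta$ holds when $y_k=g_k(a|_{Z_k})$. Deciding truth is NEXPTIME-complete~\cite{PRA01}.

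\begin{theorem}
\label{thm:complexity}
The set of laws in $\Lang$ is coNEXPTIME-complete.
\end{theorem}

\begin{proof}
By the proof of Theorem~\ref{thm:main}, a formula is satisfiable in a translation frame exactly when it has a tableau branch that is not closed and to which no rule applies. By Proposition~\ref{prop:termination}, such a branch can be guessed in exponential time.

For hardness, take an instance as above. After adding dummy variables, we may assume that every $Z_k$ is non-empty and that every $z_i$ belongs to some $Z_k$. Put $n_k=|Z_k|$ and $d=\sum_kn_k$. We use variables $q_{k,l}$ for $0\leq l\leq n_k$. We also use variables $p_{k,i,b}$ and $r_{k,b}$, called {\em flags}, for $z_i\in Z_k$ and $b\in\{0,1\}$. Put $\hat z_{i,b}=\bigwedge_{k\,:\,z_i\in Z_k}p_{k,i,b}$. In the negation normal form of $\neg\theta$, replace the literals $z_i,\neg z_i,y_k,\neg y_k$ by $\hat z_{i,1},\hat z_{i,0},r_{k,1},r_{k,0}$ respectively, and call the result $\theta^-$. The formula
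$$\mathit{Bad}=\bigwedge_i(\hat z_{i,0}\vee\hat z_{i,1})\wedge\bigwedge_k(r_{k,0}\vee r_{k,1})\wedge\theta^-$$
is monotone in the flags. Let $\chi=\bigwedge_kq_{k,0}\wedge\Box^d\psi$, where $\psi$ is the conjunction of:
\begin{itemize}
\item $\neg\mathit{Bad}$, and $p\Rightarrow\Box p$ for every flag $p$;
\item $q_{k,l-1}\Rightarrow\Dia(q_{k,l}\wedge p_{k,i,b})$, where $z_i$ is the $l$-th variable of $Z_k$ and $b\in\{0,1\}$;
\item $q_{k,n_k}\Rightarrow r_{k,0}\vee r_{k,1}$.
\end{itemize}
The formula $\chi$ can be computed in polynomial time.

Suppose that $x\models\chi$ in $(G,B)$. Since $0\in B$, the formula $\psi$ holds at all points reachable from $x$ in at most $d$ steps. For each $k$ and each assignment $a$ of $Z_k$, there is then a sum $v_{k,a}$ of $n_k$ elements of $B$ such that $x+v_{k,a}$ satisfies all the flags $p_{k,i,a(z_i)}$ and some flag $r_{k,b}$. Fix these choices and put $g_k(a)=b$. For an assignment $a$ of all the $z_i$, consider the point $x+\sum_kv_{k,a|_{Z_k}}$. For every $k$, it is the end of a path of length $d$ from $x$ through $x+v_{k,a|_{Z_k}}$. So it inherits the flags of all these points. If $\theta$ were false for $a$ and the values $g_k(a|_{Z_k})$, this point would satisfy $\mathit{Bad}$. Hence the instance is true.

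Conversely, let functions $g_k$ witness the truth of the instance. Let $P$ be the forest of pairs $(k,a)$, where $a$ is a non-empty binary string of length at most $n_k$, ordered by prefix for each $k$. We read $a$ as an assignment of the first $|a|$ variables of $Z_k$, and define a valuation on $\Dn(P)$ as follows.
\begin{itemize}
\item The variable $q_{k,0}$ holds at $\emptyset$. For $l>0$, the variable $q_{k,l}$ holds at the principal down-sets of the events $(k,a)$ with $|a|=l$.
\item The flag $p_{k,i,b}$ holds at $I$ if some $(k,a)\in I$ assigns $b$ to $z_i$.
\item The flag $r_{k,b}$ holds at $I$ if some $(k,a)\in I$ has $|a|=n_k$ and $g_k(a)=b$.
\end{itemize}
All conjuncts of $\psi$ other than $\neg\mathit{Bad}$ hold everywhere. Suppose that a down-set of size at most $d$ satisfies the first two conjuncts of $\mathit{Bad}$. By the second, it consists of exactly one full branch of each tree. By the first, these branches are restrictions of a single assignment. Its flags describe exactly this assignment and the corresponding values of the $g_k$, so $\theta^-$ is false there. Thus $\emptyset\models\chi$, and $\chi$ is satisfiable in a translation frame by Theorem~\ref{thm:main}.
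\end{proof}

The entailment system of~\cite{AB17} requires anti-extensive erosions, which corresponds to our assumption $0\in B$. In the present semantics this assumption is easily removed. Let $\varphi^\sharp$ be obtained from $\varphi$ by replacing each occurrence of a variable $p$ that lies under exactly $k$ modal operators by a new variable $p_k$.

\begin{corollary}
A formula $\varphi\in\Lang$ is valid for all non-empty structuring elements, containing the origin or not, if and only if $\varphi^\sharp$ is derivable. If it is not, then $\varphi$ fails for a finite non-empty $B\subseteq\Z$.
\end{corollary}

\begin{proof}
Suppose that $\varphi$ fails at $x$ in $(G,B)$, and let $b\in B$. In $(G,B-b)$, make $p_k$ true at $y$ when $p$ is true at $y+kb$. Then $\varphi^\sharp$ fails at $x$, so it is not derivable. Conversely, if $\varphi^\sharp$ is not derivable, it fails at some $x$ in a frame $(\Z,B)$ with $B$ finite. In $(\Z^2,B\times\{1\})$, make $p$ true at $(y,k)$ when $k\geq0$ and $p_k$ is true at $y$. Then $\varphi$ fails at $(x,0)$, and Lemma~\ref{lem:transfer} applies.
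\end{proof}

\subsection{Absence of a finite axiomatization}

The tableau calculus cannot be replaced by finitely many axioms over the usual modal rules. We use the method of counting variables, which was applied to Medvedev's logic in~\cite{MSS79}.

\begin{theorem}
\label{thm:nfa}
For every $k$, the normal modal logic generated by the laws of $\Lang$ with at most $k$ variables does not contain all the laws of $\Lang$.
\end{theorem}

\begin{proof}
Choose $n>2^k$ with $n\geq3$. The points of the frame $F$ are the proper subsets of $[n]$ and further points $t_1,\dots,t_n,\omega$. Its edges are all the loops, the edges $S\to S\cup\{i\}$ between proper subsets, the edges $[n]\setminus\{l\}\to t_j$ for $l\neq j$, and the edges $t_j\to\omega$. The formulas valid in $F$ form a normal modal logic. So it suffices to show that $F$ refutes some law and validates all laws with at most $k$ variables.

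Take a variable $p_w$ for each $w\in F$. Let $\psi$ say that exactly one $p_w$ holds, and that $p_w\Rightarrow\Box\bigvee_{w\to w'}p_{w'}$ for every $w$. The formula
$$\chi=p_\emptyset\wedge\bigwedge_{i\in[n]}\Dia p_{\{i\}}\wedge\Box^n\psi$$
is satisfiable in $F$. Suppose that $x\models\chi$ in a translation frame, and choose $b_i\in B$ with $x+b_i\models p_{\{i\}}$. By induction on $|S|$, we have $x+\sum_{i\in S}b_i\models p_S$ for every proper subset $S$. Indeed, for distinct $i,j\in S$, the only common successor of $S\setminus\{i\}$ and $S\setminus\{j\}$ in $F$ is $S$. The point $x+b_1+\dots+b_n$ must therefore satisfy $p_w$ for a common successor $w$ of all the sets $[n]\setminus\{l\}$. There is no such $w$. Hence $\neg\chi$ is a law, and $F$ refutes it.

Now consider a valuation of $k$ variables on $F$. Two of the points $t_j$ satisfy the same variables, and by symmetry we may assume that they are $t_1$ and $t_2$. Identifying them to a point $t$ gives a bounded morphism from $F$ onto a frame $F'$, through which the valuation factors. It remains to see that $F'$ validates all laws.

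Let $P$ consist of the antichain $[n]$ and, for $j\geq3$ and $l\neq j$, an event $e_{l,j}$ whose strict predecessors are the elements of $[n]\setminus\{l\}$. Map each proper subset of $[n]$ to itself, the set $[n]$ to $t$, the set $([n]\setminus\{l\})\cup\{e_{l,j}\}$ to $t_j$, and every down-set of size greater than $n$ to $\omega$. In $F'$, the proper successors of $[n]\setminus\{l\}$ are $t$ and the $t_j$ with $j\geq3$, $j\neq l$. Moreover, every down-set of size $n$ has a proper successor. So this map is a bounded morphism from $\Dn(P)$ onto $F'$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Symmetric structuring elements}
\label{sec:sym}

The system KTB, called $B$ in~\cite{AB17}, is T with the axiom $p\Rightarrow\Box\Dia p$. It is sound for reflexive symmetric frames and complete for the finite ones~\cite{CZ97}. We show that it remains complete under translation invariance. The proof is a probabilistic extension argument of the kind used for zero-one laws~\cite{Fag76}.

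\begin{theorem}
\label{thm:sym}
For every $\varphi\in\Lang$, the following are equivalent:
\begin{enumerate}
\item $\varphi$ is a theorem of KTB;
\item $\varphi$ is a law of symmetric structuring elements;
\item $\varphi$ is valid in $(\Z,B)$ for every finite symmetric $B$ containing $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Only $(3)\Rightarrow(1)$ needs a proof. Let $\varphi$ have depth $d$ and not be a theorem of KTB. It fails at a point $r$ of a finite reflexive symmetric frame. Let $T$ be the finite tree of walks of length at most $d$ from $r$. Call two vertices of $T$ {\em adjacent} if they are equal or one is the parent of the other. For this relation, the map that sends a walk to its endpoint is a $d$-morphism at the root. So $\varphi$ can be refuted at the root of $T$.

Let $H_N$ be the frame of subsets of $[N]$, in which two sets are related when they differ in at most one element. The map that sends a vector to the set of its odd coordinates is a bounded morphism from $(\Z^N,\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_N\})$ onto $H_N$. By Lemma~\ref{lem:transfer}, it suffices to find, for some $N$, a $d$-morphism $f$ at $\emptyset$ from $H_N$ to $T$ that sends $\emptyset$ to the root.

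Let $f(\emptyset)$ be the root. For $1\leq|S|\leq d$, by induction on $|S|$, choose $f(S)$ uniformly at random among the vertices adjacent to all the vertices $f(S\setminus\{i\})$, $i\in S$. Each choice uses independent randomness. Such a vertex always exists. Indeed, the neighborhoods of the vertices $f(S\setminus\{i\})$ are subtrees of $T$, and those for $i$ and $j$ share the vertex $f(S\setminus\{i,j\})$. By the Helly property of subtrees, they have a common vertex. The map $f$ sends related sets to adjacent vertices.

Fix $S$ with $|S|<d$, condition on the values of $f$ on the subsets of $S$, and let $v$ be adjacent to $f(S)$. Let $g:T\to T$ move each vertex one step towards $v$, with $g(v)=v$. Then $g$ preserves adjacency, $g(t)$ is adjacent to $t$ for every $t$, and $g(f(S))=v$. For $i\notin S$, consider the condition
\begin{equation}
\label{eq:extension}
f(S'\cup\{i\})=g(f(S'))\qquad\mbox{for all }S'\subseteq S.
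\end{equation}
If the equality holds for the proper subsets of $S'$, then $g(f(S'))$ is an admissible choice for $f(S'\cup\{i\})$. Hence~(\ref{eq:extension}) has conditional probability at least $\varepsilon=|T|^{-2^d}$. These conditions are conditionally independent for distinct $i$, since each involves only the choices made at subsets of $S\cup\{i\}$ that contain $i$. Each of them gives $f(S\cup\{i\})=v$.

The probability that $f$ is not a $d$-morphism is therefore at most $(N+1)^d\,|T|\,(1-\varepsilon)^{N-d}$. This is less than $1$ for large $N$.
\end{proof}

\section{Erosion and its adjoint}
\label{sec:adj}

We now drop symmetry and pass to $\Lang_D$, which contains the morphological opening $D\Box$ and the closing $\Box D$.

A {\em tile set} is a finite set $\mathcal T$ with two binary relations $R^h$ and $R^v$. A {\em tiling} of $\N^2$ or $\Z^2$ is a map $\tau$ into $\mathcal T$ such that $(\tau(i,j),\tau(i+1,j))\in R^h$ and $(\tau(i,j),\tau(i,j+1))\in R^v$ for all $i,j$. A tiling of $\Z^2$ is {\em periodic} if it has both a horizontal and a vertical period.

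\begin{fact}[Berger~\cite{Ber66}, Gurevich and Koryakov~\cite{GK72}; see also~\cite{BGG97}]
\label{fact:domino}
The existence of a tiling of $\N^2$ is $\Pi^0_1$-complete, and the existence of a periodic tiling is $\Sigma^0_1$-complete. The tile sets with no tiling and those with a periodic tiling are recursively inseparable.
\end{fact}

\subsection{Encoding of tilings}

The columns and the rows of a tiling will be vectors of $B$, and a cell will be the sum of its column and its row. Given $\mathcal T$, we use variables $t_\sigma$ for $\sigma\in\mathcal T$, and $c^\alpha_s,m^\alpha_s,n^\alpha_s$ for $\alpha\in\{h,v\}$ and $s\in\Z/2\Z$. Let $\chi_{\mathcal T}$ be the conjunction of the following formulas, for all $\alpha,s,s'$ and all $(\sigma,\sigma')\notin R^\alpha$:
\begin{gather}
\Dia c^\alpha_0,\label{t1}\\
\Box(c^\alpha_s\Rightarrow Dm^\alpha_s),\label{t2}\\
\neg D(\Dia m^\alpha_s\wedge\neg\Dia n^\alpha_s),\label{t3}\\
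\Box(Dn^\alpha_s\Rightarrow c^\alpha_{s+1}),\label{t4}\\
\Box^2\Big(Dc^h_s\wedge Dc^v_{s'}\Rightarrow\bigvee_{\rho\in\mathcal T}t_\rho\Big),\label{t5}\\
\Box^3\neg\Big(D^2(Dm^\alpha_s\wedge Dn^\alpha_s)\wedge D(t_\sigma\wedge Dc^\alpha_s)\wedge D(t_{\sigma'}\wedge Dc^\alpha_{s+1})\Big).\label{t6}
\end{gather}

\begin{proposition}
\label{prop:totiling}
If $\chi_{\mathcal T}$ is satisfiable in $(G,B)$, then $\mathcal T$ tiles $\N^2$. If moreover $B$ is finite, then $\mathcal T$ has a periodic tiling.
\end{proposition}

\begin{proof}
We may assume that $0\models\chi_{\mathcal T}$. Let $u\in B$ satisfy $c^\alpha_s$. By~(\ref{t2}), there is $b\in B$ with $u-b\models m^\alpha_s$. Then $-b\models\Dia m^\alpha_s$, so by~(\ref{t3}) there is $u'\in B$ with $u'-b\models n^\alpha_s$. By~(\ref{t4}), $u'\models c^\alpha_{s+1}$. Moreover $u+u'-b\models Dm^\alpha_s\wedge Dn^\alpha_s$, and hence
\begin{equation}
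\label{eq:link}
u+u'+w\models D^2(Dm^\alpha_s\wedge Dn^\alpha_s)\qquad\mbox{for every }w\in B.
\end{equation}
Fix $u'$ as a function of $(\alpha,s,u)$. Starting from~(\ref{t1}) and iterating, we get two sequences $(u^\alpha_i)_{i\in\N}$ in $B$ with $u^\alpha_i\models c^\alpha_{i\bmod2}$. By~(\ref{t5}), some $t_\sigma$ holds at $u^h_i+u^v_j$. Let $\tau(i,j)$ be the first such $\sigma$ in a fixed ordering of $\mathcal T$.

By~(\ref{eq:link}), the point $u^h_i+u^h_{i+1}+u^v_j$ satisfies the three conjuncts inside~(\ref{t6}) for $\alpha=h$, $s=i\bmod2$, $\sigma=\tau(i,j)$ and $\sigma'=\tau(i+1,j)$. So this pair of tiles belongs to $R^h$. The vertical condition is proved in the same way, and $\tau$ is a tiling.

If $B$ is finite, both sequences are eventually periodic. Since $\tau(i,j)$ depends only on $u^h_i$ and $u^v_j$, the tiling is periodic in both directions on some quadrant. This yields a periodic tiling of $\Z^2$.
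\end{proof}

\begin{proposition}
\label{prop:fromtiling}
If $\mathcal T$ tiles $\N^2$, then $\chi_{\mathcal T}$ is satisfiable in a translation frame. If $\mathcal T$ has a periodic tiling, the structuring element can be taken finite.
\end{proposition}

\begin{proof}
We regard the tiling $\tau$ as defined on $K^2$, where $K=\N$ in the first case, and $K=\Z/k\Z$ for an even common period $k$ in the second. Let $G$ be the free abelian group on generators $u^\alpha_i,b^\alpha_i$, for $\alpha\in\{h,v\}$ and $i\in K$. Let $B$ consist of $0$ and these generators. With $i$ ranging over the indices of parity $s$, interpret
$$c^\alpha_s\mbox{ by }\{u^\alpha_i\},\qquad m^\alpha_s\mbox{ by }\{u^\alpha_i-b^\alpha_i\},\qquad n^\alpha_s\mbox{ by }\{u^\alpha_{i+1}-b^\alpha_i\},$$
and interpret $t_\sigma$ by $\{u^h_i+u^v_j\mid\tau(i,j)=\sigma\}$. We check the formulas at $0$.

Formulas~(\ref{t1}) and~(\ref{t2}) are clear. Formulas~(\ref{t3}) and~(\ref{t4}) hold because a difference of two distinct generators has only one representation as a difference of elements of $B$. Formula~(\ref{t5}) holds because $(u^h_i+B)\cap(u^v_j+B)=\{u^h_i+u^v_j\}$.

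For~(\ref{t6}), take $\alpha=h$, the other case being symmetric. A point that satisfies $Dm^h_s\wedge Dn^h_s$ can be written
$$u^h_i-b^h_i+w=u^h_{l+1}-b^h_l+w',$$
where $i$ and $l$ have parity $s$ and $w,w'\in B$. Since $u^h_i\neq u^h_{l+1}$, we get $w'=u^h_i$ and $w=u^h_{l+1}$, and then $l=i$. So the point is $u^h_i+u^h_{i+1}-b^h_i$.

Suppose now that $z$ satisfies the three conjuncts inside~(\ref{t6}). By the first, $z$ has positive coordinates on $u^h_i$ and $u^h_{i+1}$ for some $i$ of parity $s$. By the second, $z=u^h_l+u^v_j+w$, where $l$ has parity $s$, $w\in B$ and $\tau(l,j)=\sigma$. Hence $l=i$ and $z=u^h_i+u^h_{i+1}+u^v_j$. The third conjunct then gives $\tau(i+1,j)=\sigma'$. So $(\sigma,\sigma')\in R^h$, a contradiction.
\end{proof}

\subsection{Undecidability}

\begin{theorem}
\label{thm:adj}
In the language $\Lang_D$:
\begin{enumerate}
\item the set of laws is $\Sigma^0_1$-complete;
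\item the set of laws of finite structuring elements is $\Pi^0_1$-complete, and hence not recursively enumerable;
\item validity is undecidable over every class of translation frames that contains all frames $(\Z,B)$ with $B$ finite and $0\in B$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:totiling} and~\ref{prop:fromtiling}, $\neg\chi_{\mathcal T}$ is a law exactly when $\mathcal T$ has no tiling. It is a law of finite structuring elements exactly when $\mathcal T$ has no periodic tiling. Fact~\ref{fact:domino} gives the two lower bounds, and together with Lemma~\ref{lem:transfer} it gives the third statement.

A formula is a law exactly when its first-order translation, with unary predicates for $B$ and for the variables, follows from the axioms of abelian groups and $0\in B$. So the laws are recursively enumerable. For finite $B\subseteq\Z$, the truth of a formula at $0$ depends on a computable finite set of points. By Lemma~\ref{lem:transfer}, the formulas that fail for some finite structuring element are therefore recursively enumerable.
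\end{proof}

\section{Consequences for qualitative spatial reasoning}
\label{sec:spatial}

In~\cite{AB17}, topological and metric relations between regions are expressed by combining erosion and dilation with the universal modality, distances being derived for instance from a symmetric structuring element. On the digital grid, this is the language $\Lang_U$ with a finite symmetric $B$. Theorem~\ref{thm:sym} might suggest that KTB with the usual axioms for $U$ is complete for this semantics. We show that no effective calculus is both sound and complete for it.

We use the following simulation theorem, for one fixed subshift.

\begin{fact}[Aubrun and Sablik~\cite{AS13}; Durand, Romashchenko and Shen~\cite{DRS12}]
\label{fact:simulation}
Let $\Sigma$ be a finite alphabet, and let $X\subseteq\Sigma^{\Z}$ be the set of sequences that avoid a given recursively enumerable set of words. There are a tile set $\mathcal T$ and a labeling $\lambda:\mathcal T\to\Sigma$ such that the maps $\lambda\circ\tau$, for $\tau$ a tiling of $\Z^2$, are exactly the maps $(i,j)\mapsto w_i$ with $w\in X$.
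\end{fact}

\begin{theorem}
\label{thm:univ}
Let $n\geq2$. The set of formulas of $\Lang_U$ that are valid in $(\Z^n,B)$ for every finite $B$ containing $0$ is $\Pi^0_2$-complete. The same holds if $B$ is also required to be symmetric.
\end{theorem}

\begin{proof}
{\em Upper bound.} To satisfy a formula at $0$, choose a finite $B$, a truth value for each subformula $U\psi$, and, for each of these declared false, a point where $\psi$ is to fail. These finite data give a computable family of conditions on the valuation, each involving finitely many points. By compactness, the family is satisfiable if all its finite subfamilies are. So satisfiability is $\Sigma^0_2$.

\medskip\noindent
{\em The reduction.} We reduce the $\Pi^0_2$-complete problem of deciding whether the Turing machine with number $r$ halts on every input $k\in\N$. Let $X\subseteq\{\mathtt a,\mathtt b,\#\}^{\Z}$ be defined by forbidding the word $\mathtt{ba}$ and all the words $\#\mathtt a^r\mathtt b^k\#$ such that machine $r$ halts on $k$. Fix $\mathcal T$ and $\lambda$ for $X$ as in Fact~\ref{fact:simulation}. We use variables $t_\sigma$ for $\sigma\in\mathcal T$. For a letter $\mathtt c$, let $L_{\mathtt c}$ be the disjunction of the $t_\sigma$ with $\lambda(\sigma)=\mathtt c$.

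We also use a variable $q_\gamma$ for each {\em color} $\gamma\in\Z/125\Z$. Put $g_1=5$, $g_2=1$, $g_3=25$ and $\Delta=\{0,\pm g_1,\pm g_2,\pm g_3\}$. Expansions in base $5$ with three digits in $[-2,2]$ are unique modulo $125$. Therefore, for $\eta,\eta'\in\Delta$,
\begin{equation}
\label{eq:unique}
\eta+\eta'=g_i+g_j\quad\Longrightarrow\quad(\eta,\eta')=(g_i,g_j)\mbox{ or }(\eta,\eta')=(g_j,g_i).
\end{equation}
Define $\Dia_i\psi=\bigvee_\gamma(q_\gamma\wedge\Dia(q_{\gamma+g_i}\wedge\psi))$ and $\Box_i=\neg\Dia_i\neg$. Let $\psi_r$ say that exactly one $q_\gamma$ and exactly one $t_\sigma$ hold, and that for all $\gamma$ and $\sigma$:
\begin{gather}
q_\gamma\Rightarrow\Box\bigvee_{\eta\in\Delta}q_{\gamma+\eta},\label{u1}\\
\Dia_1\top\wedge\Dia_2\top\wedge\Dia_3L_\#,\label{u2}\\
t_\sigma\Rightarrow\Big(\Box_1\bigvee_{(\sigma,\sigma')\in R^h}t_{\sigma'}\Big)\wedge\Big(\Box_2\bigvee_{(\sigma,\sigma')\in R^v}t_{\sigma'}\Big),\label{u3}\\
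L_\#\Rightarrow\Box_1^{r+1}\neg L_{\mathtt a}\wedge\bigwedge_{l=1}^r\Box_1^lL_{\mathtt a}.\label{u4}
\end{gather}
We prove that if machine $r$ diverges on some input, then $U\psi_r$ is satisfiable with a finite symmetric $B$. We also prove that if $U\psi_r$ is satisfiable with any finite $B$, then machine $r$ diverges on some input. The map $r\mapsto\neg U\psi_r$ is then a reduction for both statements.

\medskip\noindent
{\em From divergence to a model.} Suppose that machine $r$ diverges on $k$. The periodic repetition of $\#\mathtt a^r\mathtt b^k$ belongs to $X$. Interpret the variables $t_\sigma$ on $\Z^2$ by a corresponding tiling, give the point $(i,j)$ the color $5i+j$, and put
$$B=\{0,\pm(1,0),\pm(0,1)\}\cup\{\pm(l,25-5l)\mid0\leq l\leq r+k\}.$$
All vectors of $B$ change the color by an element of $\Delta$. The only ones that add $g_1$ and $g_2$ are $(1,0)$ and $(0,1)$, respectively. The vectors $(l,25-5l)$ add $g_3$, and from any point one of them leads to a column labeled $\#$. So $\psi_r$ holds everywhere. For $n>2$, we keep $B$ in the first two coordinates and let the valuation ignore the others.

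\medskip\noindent
{\em From a model to divergence.} Suppose that $\psi_r$ holds everywhere in $(\Z^n,B)$, with $B$ finite. Let $f(x)$ be the color of $x$, and put
$$C_i(x)=\{b\in B\mid f(x+b)=f(x)+g_i\},\qquad C(x)=C_1(x)\cup C_2(x)\cup C_3(x).$$
Let $a\in C(x)$ and $b\in C(x+a)$. The color changes along $x\to x+b\to x+b+a$ lie in $\Delta$ by~(\ref{u1}), and their sum has the form $g_i+g_j$. By~(\ref{eq:unique}), $b\in C(x)$. Thus $C(x+a)\subseteq C(x)$. Since $B$ is finite, we can consider the set $M$ of points where $|C(x)|$ is minimal. For $x\in M$ and $a\in C(x)$, we obtain $x+a\in M$ and $C(x+a)=C(x)$.

Next, let $x\in M$, $a\in C_i(x)$ and $b\in C_j(x)$, with $i\neq j$. Then $b\in C_{j'}(x+a)$ and $a\in C_{i'}(x+b)$ for some $i',j'$, and $g_i+g_{j'}=g_j+g_{i'}$. By~(\ref{eq:unique}), $j'=j$. Hence
\begin{equation}
\label{eq:square}
C_j(x)\subseteq C_j(x+a)\qquad\mbox{whenever }x\in M,\ a\in C_i(x),\ i\neq j.
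\end{equation}

Choose $x\in M$ with $|C_3(x)|$ maximal. By~(\ref{u2}), there are sequences $(\alpha_i)$ and $(\beta_j)$ with $\alpha_0=\beta_0=0$, $\alpha_{i+1}-\alpha_i\in C_1(x+\alpha_i)$ and $\beta_{j+1}-\beta_j\in C_2(x+\beta_j)$. Put $x_{ij}=x+\alpha_i+\beta_j$. By~(\ref{eq:square}) and induction on $i+j$, we have $x_{ij}\in M$ and
$$\alpha_{i+1}-\alpha_i\in C_1(x_{ij}),\qquad\beta_{j+1}-\beta_j\in C_2(x_{ij}),\qquad C_3(x)\subseteq C_3(x_{ij}).$$
By the choice of $x$, the last inclusion is an equality.

For $c\in C_3(x)$, (\ref{eq:square}) shows that the first two memberships also hold at $x_{ij}+c$. By~(\ref{u3}), the tiles at the points $x_{ij}+c$ form a tiling $\tau_c$ of $\N^2$. By~(\ref{u4}), every $\#$ in a row of $\tau_c$ is followed by exactly $r$ consecutive letters $\mathtt a$. By~(\ref{u2}) and the equality $C_3(x_{ij})=C_3(x)$, every cell is labeled $\#$ in at least one of the finitely many tilings $\tau_c$.

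Translate all these tilings by $(-m,-m)$, and take a subsequence of values $m\to\infty$ along which they all converge pointwise. We get finitely many tilings of $\Z^2$ with the same two properties. One of them has at least two occurrences of $\#$ in row $0$. This row belongs to $X$, so it avoids $\mathtt{ba}$, and two consecutive occurrences of $\#$ give a factor $\#\mathtt a^r\mathtt b^k\#$. By the definition of $X$, machine $r$ diverges on $k$.
\end{proof}

\section{Conclusion}

We have determined what translation invariance adds to the modal reading of mathematical morphology, for one structuring element containing the origin. For erosion and its dual, it adds infinitely many axioms. Their consequences are nevertheless decidable, they are derived by a tableau calculus with four rules, and finite structuring elements in $\Z$ provide all counterexamples. For symmetric structuring elements it adds nothing to KTB. Adding the adjoint dilation without symmetry destroys decidability, and finite structuring elements then have no sound and complete effective calculus. The same is true on the digital plane with the universal modality, even under symmetry.

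Several questions remain. The proof of Theorem~\ref{thm:cover} iterates exponentiation, and we do not know how large the smallest structuring element refuting a formula may have to be. The structuring elements that we construct in $\Z$ are scattered sets, and our completeness theorems do not cover the restriction to convex structuring elements in the plane. Finally, it would be natural to look for an analogue of Theorem~\ref{thm:main} for the fuzzy erosions and dilations of~\cite{AB17}.

\end{document}
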